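\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\load}{\operatorname{load}}
\newcommand{\osc}{\operatorname{osc}}

\title{The $p$-adic Line of Best Fit: Sharp Residual Bounds at Every Scale\\ and an Exact Algorithm in Smoothed Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $p$-adic line of best fit is known to pass through two data points, and so can be found in cubic time. We strengthen both statements. The line passes close to a guaranteed proportion of the data at every scale, and we determine the best possible proportion. It can also be computed exactly in near-linear time, with probability $0.99$, on any integer data set from which a constant fraction of the points has been deleted at random. For $N$ points and $d$ coefficients, the running time falls from $O(N^{d+1})$ to $\Ot(N^{d/2})$ in this setting, and to $\Ot(N^d)$ in the worst case.
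\end{abstract}

\section{Introduction}

This paper asks how closely a $p$-adic line of best fit follows its data, and how quickly that line can be found.

Fix a prime $p$. If $x=p^va/b$, where $a$ and $b$ are integers prime to $p$, put $|x|=p^{-v}$, and put $|0|=0$. For example, when $p=2$ we have $|40|=\frac18$ and $|\frac34|=4$. This absolute value satisfies $|x+y|\le\max(|x|,|y|)$, with equality if $|x|\ne|y|$. The completion of $\Q$ under it is $\Q_p$, whose unit ball is $\Z_p$.

\citet{BM} modelled noun plurals by minimising a sum of $p$-adic residuals. They proved that an optimal line passes through two data points, which gives an $O(N^3)$ algorithm on $N$ points. \citet{BMP} showed that an optimal fit with $d$ coefficients passes through $d$ points, which gives an $O(N^{d+1})$ algorithm, and left its efficiency as a topic for further work.

Theorem~\ref{thm:scale} below is a sharp inequality for the residuals at every scale, and has both interpolation theorems as its limiting case. Theorem~\ref{thm:alg} replaces the exhaustive search by an exact algorithm whose smoothed running time for lines is near-linear.

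\section{Regression with $p$-adic residuals}

Let $d\ge2$, and let $(x_i,y_i)\in\Q^{d-1}\times\Q$ for $1\le i\le N$, with repetitions allowed. Put
\[
a_i=(1,x_i),\qquad r_i(\theta)=y_i-a_i\cdot\theta,\qquad F(\theta)=\sum_i|r_i(\theta)|.
\]
An \emph{optimal fit} is a minimiser of $F$ on $\Q_p^d$. Lines are the case $d=2$. The minimum is attained at a rational point (Subsection~\ref{sec:finite}), so a best rational fit is optimal in this sense.

\subsection{Mathematical Challenges}

The interpolation theorems say that $d$ residuals vanish, and say nothing about the other $N-d$. They also leave $\binom Nd$ candidates, so even writing down the candidate lines takes quadratic time.

A natural remedy is to determine the coefficients a few digits at a time, discarding choices that are clearly worse than the best. This raises two difficulties. Many distant fits may have nearly the same loss, in which case little is discarded. The data may also determine some combinations of the coefficients far more precisely than others, so the search cannot be confined to balls.

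\subsection{Data}

Theorem~\ref{thm:scale} makes no assumption about the data. For the algorithm, the coordinates are integers in $[-2^L,2^L]$. We treat $p$ and $d$ as constants, count bit operations, and let $\Ot$ hide factors polynomial in $L$ and $\log N$.

Our smoothed model starts from an \emph{arbitrary} list of $N$ points and deletes each one independently with probability $\rho$, as when a test set is held out at random. No coordinate is perturbed, and there need not be a true line. The algorithm sees only the remaining points, and must return an optimal fit for them.

\section{Results}

For $k\ge0$, define
\[
c_k=\frac{p^2+p+1}{(p+1)^2p^k-p^{1-2k}}\;>\;\frac79\,p^{-k}.
\]

\begin{theorem}\label{thm:scale}
Let $\theta$ be an optimal fit and let $u\in\Q_p^d$. Let $W_k(u)$ be the sum of $|a_i\cdot u|$ over all $i$ with $|r_i(\theta)|\le p^{-k}|a_i\cdot u|$. Then
\[
W_k(u)\ge c_kW_0(u)\qquad\text{for all }k\ge0.
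\]
In particular, if $R$ is an integer power of $p$ and $n$ residuals have size at most $R$, then at least $c_kn$ have size at most $p^{-k}R$. For every $p$, $d$ and $k$, this last statement becomes false if $c_k$ is increased.
\end{theorem}

For example, if the residuals of a 2-adic line of best fit are integers, then at least $\frac25$ of them are even and at least $\frac8{41}$ are divisible by $4$.

To recover the interpolation theorems, assume that the $a_i$ span $\Q^d$. Suppose that those with $r_i(\theta)=0$ do not, and choose $u\ne0$ orthogonal to all of them. After multiplying $u$ by a large negative power of $p$ we have $W_0(u)>0$. But $W_k(u)=0$ for large $k$, which contradicts Theorem~\ref{thm:scale}. So $\theta$ passes through $d$ affinely independent data points.

\begin{theorem}\label{thm:alg}
There is a deterministic algorithm which, given $N$, $L$ and at most $N$ points with integer coordinates in $[-2^L,2^L]$, always returns an optimal fit, and which has the following running times.
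\begin{enumerate}
\item[(a)] On every input it takes time $\Ot(N^d)$.
\item[(b)] Let $1/N\le\rho\le1/2$ and $0<\eta<1$. If the input is obtained from any list of $N$ such points by deleting each independently with probability $\rho$, then with probability at least $1-\eta$ it takes time
\[
\Ot\bigl(\eta^{-d}(N/\rho)^{d/2}\bigr).
\]
\end{enumerate}
\end{theorem}

Table~\ref{tab:time} compares these bounds with the earlier ones. By conditioning on $N$ independent draws, we see that part (b) also covers a sample of size $\mathrm{Binomial}(N,1-\rho)$ from any distribution on such points.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\textbf{Exact algorithm}&\textbf{Lines}&\textbf{$d$ coefficients}\\\hline
Exhaustive search (arithmetic operations)&$O(N^3)$&$O(N^{d+1})$\\
Theorem~\ref{thm:alg}, worst case&$\Ot(N^2)$&$\Ot(N^d)$\\
Theorem~\ref{thm:alg}, constant $\rho$ and $\eta$&$\Ot(N)$&$\Ot(N^{d/2})$\\\hline
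\end{tabular}
\caption{Time needed to find an optimal fit.}\label{tab:time}
\end{table}

\subsection{Why does random deletion help?}

The main step is an isolation lemma for sums of functions that each take few values (Lemma~\ref{lem:iso}). After the deletions, any two fits within $\delta$ of the optimum are likely to have almost the same loss on almost every point. For constant $\rho$ and $\eta$, only $\Ot(\sqrt N)$ of their pointwise losses differ by more than $\delta$, and the other differences total $\Ot(\delta\sqrt N)$.

The ultrametric inequality turns this statement about pairs of fits into one about a whole region containing the optimum. In that region the large terms can be handled exactly, and the small terms can be tabulated on a grid of side $\Ot(\sqrt N)$. We then halve $\delta$ and repeat.

Theorem~\ref{thm:scale} is proved in Appendix~\ref{app:scale} and Theorem~\ref{thm:alg} in Appendix~\ref{app:alg}.

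\section{Related Work}

The closest results are those of \citet{BM} and \citet{BMP}. Lemma~\ref{lem:dom} is their argument, restated in the form we need. \citet{LFMR} study minimisers of sums of powers of non-Archimedean residuals, and \citet{Martins} studies the largest residual. \citet{Bradley} considers the case of one coefficient, in which the fit is a cluster centre. Theorem~\ref{thm:scale} can be viewed as a $p$-adic counterpart of the constraints on the signs of residuals in real quantile regression \citep{KB}.

\citet{MiharaA} gives a probabilistic method for recovering a planted hyperplane from random inputs with digitwise noise. \citet{Salazar} use gradient descent on the Berkovich line. These methods do not guarantee an exact minimiser of $F$ on arbitrary data. When $d$ is part of the input, the problem is NP-hard for every prime, as \citet{MiharaB} shows by extending a 2-adic construction of Baker.

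Smoothed analysis is due to \citet{ST}. Isolation by random weights goes back to \citet{MVV}, and \citet{BV} applied it to smoothed discrete optimisation. \citet{CR} proved that the diameter of the set of almost-minimisers of empirical risk over a Donsker class tends to zero. Lemma~\ref{lem:iso} is a quantitative statement of that kind, valid at every tolerance. Its proof borrows the link between stability and generalisation \citep{BE} and the random partitions of \citet{MPX}. The table in Lemma~\ref{lem:cell} is computed by a standard fast periodic Radon transform \citep[see][]{HLS}.

\section{Conclusion}

The two-point theorem is the limit of a sharp inequality that holds at every scale, and the exact line of best fit can be found in near-linear time after a random split of any data set.

The near-linear bound holds with probability $1-\eta$; we have not proved it in expectation or in the worst case. We do not claim that the exponent $d/2$ is best possible for $d\ge3$. The factors hidden by $\Ot$ have not been optimised, and the algorithm has not been implemented.

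\begin{thebibliography}{99}\small
\bibitem[Baker et~al.(2025)]{BMP} G.~D. Baker, S.~McCallum and D.~Pattinson. 2025. Linear regression in $p$-adic metric spaces. arXiv:2510.00043.
\bibitem[Baker and Molla-Aliod(2022)]{BM} G.~Baker and D.~Molla-Aliod. 2022. Number theory meets linguistics: Modelling noun pluralisation across 1497 languages using 2-adic metrics. arXiv:2211.13124.
\bibitem[Beier and V\"ocking(2006)]{BV} R.~Beier and B.~V\"ocking. 2006. Typical properties of winners and losers in discrete optimization. \emph{SIAM J. Comput.} 35.
\bibitem[Bousquet and Elisseeff(2002)]{BE} O.~Bousquet and A.~Elisseeff. 2002. Stability and generalization. \emph{JMLR} 2.
\bibitem[Bradley(2009)]{Bradley} P.~E. Bradley. 2009. On $p$-adic classification. \emph{$p$-Adic Numbers Ultrametric Anal. Appl.} 1.
\bibitem[Caponnetto and Rakhlin(2006)]{CR} A.~Caponnetto and A.~Rakhlin. 2006. Stability properties of empirical risk minimization over Donsker classes. \emph{JMLR} 7.
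\bibitem[Hsung et~al.(1996)]{HLS} T.~Hsung, D.~P.~K. Lun and W.-C. Siu. 1996. The discrete periodic Radon transform. \emph{IEEE Trans. Signal Process.} 44.
\bibitem[Koenker and Bassett(1978)]{KB} R.~Koenker and G.~Bassett. 1978. Regression quantiles. \emph{Econometrica} 46.
\bibitem[Lezeau et~al.(2026)]{LFMR} P.~Lezeau, Y.~Fam, A.~Monod and Y.~Ren. 2026. Non-Archimedean polydisc spaces and applications to optimisation. arXiv:2606.07782.
\bibitem[Martins(2025)]{Martins} A.~F.~T. Martins. 2025. Learning with the $p$-adics. arXiv:2512.22692.
\bibitem[Mihara(2026a)]{MiharaA} T.~Mihara. 2026a. $p$-adic linear regression for random sampling with digitwise noise. arXiv:2604.13137.
\bibitem[Mihara(2026b)]{MiharaB} T.~Mihara. 2026b. Generalisation of Baker's forcing method to arbitrary prime and NP-hardness of several $p$-adic optimisations. arXiv:2607.06092.
\bibitem[Miller et~al.(2013)]{MPX} G.~L. Miller, R.~Peng and S.~C. Xu. 2013. Parallel graph decompositions using random shifts. In \emph{SPAA}.
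\bibitem[Mulmuley et~al.(1987)]{MVV} K.~Mulmuley, U.~V. Vazirani and V.~V. Vazirani. 1987. Matching is as easy as matrix inversion. \emph{Combinatorica} 7.
\bibitem[Salazar et~al.(2026)]{Salazar} J.~Salazar, D.~Kanevsky, M.~Harvey, P.~Getreuer and L.~Dixon. 2026. Continuous optimization for $p$-adic models. arXiv:2609.25501.
\bibitem[Spielman and Teng(2004)]{ST} D.~A. Spielman and S.-H. Teng. 2004. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \emph{J. ACM} 51.
\end{thebibliography}

\appendix

\section{Proof that an optimal fit passes close to many points at every scale}\label{app:scale}

The proof has three parts:
\begin{enumerate}
\item the inequality for weighted points in one dimension (Subsection~\ref{sec:one});
\item the passage to $d$ coefficients (Subsection~\ref{sec:many});
\item examples showing that the constant is sharp (Subsection~\ref{sec:sharp}).
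\end{enumerate}
Both appendices use the identity
\begin{equation}\label{eq:digits}
\max(|x|,p^{-k})=1-(p-1)\sum_{l=1}^kp^{-l}\,\mathbf 1[x\in p^l\Z_p]\qquad(x\in\Z_p,\ 0\le k\le\infty),
\end{equation}
which follows by summing a geometric series.

\subsection{The inequality holds in one dimension}\label{sec:one}

Let $\mu$ be a finite measure on $\Q_p$ with bounded support. Put $f(s)=\int|s-b|\,d\mu(b)$ and $m_l=\mu(p^l\Z_p)$. If $0$ minimises $f$, then $m_k\ge c_km_0$ for all $k\ge0$.

\begin{proof}
For $s\in\Z_p$, the mass outside $\Z_p$ contributes a constant to $f(s)$. So \eqref{eq:digits} gives
\[
f(s)-f(0)=(p-1)\sum_{l\ge1}p^{-l}\bigl(m_l-\mu(s+p^l\Z_p)\bigr).
\]
Fix $j\ge1$, and take $s$ uniformly at random from the sphere $|s|=p^{1-j}$. The terms with $l<j$ vanish. For $l\ge j$, the sphere consists of $(p-1)p^{l-j}$ cosets of $p^l\Z_p$, of total mass $m_{j-1}-m_j$. Writing
\[
\sigma_j=\sum_{l\ge j}p^{j-l}m_l,\qquad\alpha=\frac{(p-1)(p^2-1)}{p^2},
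\]
we obtain
\begin{equation}\label{eq:sphere}
\E f(s)-f(0)=(p-1)p^{-j}\Bigl(\sigma_j-\frac{m_{j-1}-m_j}{\alpha}\Bigr).
\end{equation}
The left side is non-negative, so $m_{j-1}\le m_j+\alpha\sigma_j$. We also have $\sigma_{j-1}=m_{j-1}+\sigma_j/p$ and $\sigma_k\le m_kp/(p-1)$. Define
\[
P_0=1,\quad S_0=\frac p{p-1},\qquad P_{t+1}=P_t+\alpha S_t,\quad S_{t+1}=P_{t+1}+S_t/p.
\]
By induction, $m_{k-t}\le P_tm_k$ and $\sigma_{k-t}\le S_tm_k$ for $0\le t\le k$.

The matrix $\left(\begin{smallmatrix}1&\alpha\\1&\alpha+1/p\end{smallmatrix}\right)$ of this recurrence has trace $p+p^{-2}$ and determinant $1/p$, so its eigenvalues are $p$ and $p^{-2}$. From $P_0=1$ and $P_1=(p^2+p-1)/p$ we find
\[
P_t=\frac{(p+1)^2p^t-p^{1-2t}}{p^2+p+1}=\frac1{c_t}.
\]
Taking $t=k$ completes the proof.
\end{proof}

\subsection{The inequality holds in every direction}\label{sec:many}

For each $i$ with $a_i\cdot u\ne0$, place mass $|a_i\cdot u|$ at $r_i(\theta)/(a_i\cdot u)$. For the resulting measure, $F(\theta+su)$ equals $f(s)$ plus a constant. Hence $0$ minimises $f$. Since $m_k=W_k(u)$, the inequality of Theorem~\ref{thm:scale} follows.

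The statement about numbers of residuals is the case $u=(u_1,0,\dots,0)$ with $|u_1|=R$, where $|a_i\cdot u|=R$ for every $i$.

\subsection{The constant cannot be increased}\label{sec:sharp}

The case $k=0$ is trivial, so let $k\ge1$. Place mass $1$ at $0$. For $1\le j\le k$, spread mass $P_{k-j+1}-P_{k-j}$ uniformly over the sphere $|s|=p^{1-j}$. Then $m_{k-t}=P_t$ and $\sigma_{k-t}=S_t$ for $0\le t\le k$, so \eqref{eq:sphere} vanishes for $1\le j\le k$.

The measure is invariant under multiplication by units, so $f$ is constant on spheres. Thus $f(s)=f(0)$ on $\Z_p\setminus p^k\Z_p$. Also $f(s)=f(0)+|s|$ on $p^k\Z_p$, and $f(s)>f(0)$ outside $\Z_p$.

Raise the mass at $0$ to $1+\varepsilon$, for a rational $\varepsilon>0$. Now $f(s)\ge f(0)+\varepsilon|s|$ everywhere. Next, for $T\ge k$, replace the mass on each sphere by equal masses on the integers of $[0,p^T)$ in that sphere. This moves mass by at most $p^{-T}$. It leaves $f$ unchanged on $p^k\Z_p$, and changes it by at most $P_kp^{-T}$ elsewhere. For large $T$, the unique minimiser is therefore still $0$.

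All the masses are rational. Clearing denominators gives a multiset $Y$ of integers, of which a proportion $(1+\varepsilon)/(P_k+\varepsilon)$ is divisible by $p^k$. Take the data points $(x,y)$, where $y\in Y$ and $x$ is zero or a standard basis vector of $\Q^{d-1}$. The fitted values at these $d$ inputs can be chosen independently, so $\theta=0$ is the unique optimal fit. Taking $R=1$ and letting $\varepsilon\to0$ completes the proof of Theorem~\ref{thm:scale}.\qed

\section{Proof that an optimal fit can be found in the stated time}\label{app:alg}

The proof has four parts:
\begin{enumerate}
\item a reduction to a problem modulo a power of $p$ (Subsection~\ref{sec:finite});
\item an isolation lemma for random deletions (Subsection~\ref{sec:iso});
\item a subroutine that minimises approximately over one region (Subsection~\ref{sec:cell});
\item the search, with its correctness and running time (Subsection~\ref{sec:search}).
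\end{enumerate}
A point is \emph{present} if it belongs to the input. From here on, $F$ is summed over the present points.

\subsection{The problem can be made finite}\label{sec:finite}

Consider $n$ affine forms on $\Q_p^d$, with rational coefficients, whose linear parts span. A \emph{vertex} is the common zero of $d$ of them with independent linear parts.

\begin{lemma}[after \citealp{BM,BMP}]\label{lem:dom}
Every $\theta$ is \emph{dominated} by a vertex $v$, meaning that $|\phi(v)|\le|\phi(\theta)|$ for each of the forms $\phi$. If $\theta$ is rational, $v$ can be found with $O(n)$ arithmetic operations and evaluations of $|\cdot|$.
\end{lemma}

\begin{proof}
If $\theta$ is not a vertex, choose a rational $u\ne0$ along which every form vanishing at $\theta$ is constant. Each form that is not constant along $u$ can be written $\phi(\theta+su)=\beta_\phi(s-s_\phi)$ with $\beta_\phi\ne0$, and there is at least one such form. Let $s$ be an $s_\phi$ of least absolute value. Then $|s-s_\phi|\le|s_\phi|$ for all these forms. So moving to $\theta+su$ increases no $|\phi|$, and it raises the rank of the vanishing forms. Repeat at most $d$ times.
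\end{proof}

Apply this to the present forms $r_i$ together with the coordinates $\theta_1,\dots,\theta_d$. There are finitely many vertices, so some vertex $\theta^\circ$ is an optimal fit.

For integer data in $[-2^L,2^L]$, let $M$ and $K$ be the least integers with
\[
p^M\ge(d+1)!\,2^{(d+1)L},\qquad p^K>Np^{2M}.
\]
Thus $K=O(L+\log N)$. By Cramer's rule, every coordinate and every residual of a vertex is a ratio of integers in $[-p^M,p^M]$. Hence vertices lie in $p^{-M}\Z_p^d$, and their losses lie in $p^{-M}\Z$. For $z\in\Z_p^d$ put
\[
\lambda_i(z)=p^My_i-a_i\cdot z,\qquad g_i(z)=\max(|\lambda_i(z)|,p^{-K}),\qquad G(z)=\sum_{i\text{ present}}g_i(z).
\]
Each $g_i$ depends only on $z$ modulo $p^K$ and takes values in $\{1,p^{-1},\dots,p^{-K}\}$.

Suppose that $z$ minimises $G$ and that the vertex $v$ dominates $p^{-M}z$. Since $|\lambda_i(z)|=p^{-M}|r_i(p^{-M}z)|$,
\[
F(v)\le p^MG(z)\le p^MG(p^M\theta^\circ)\le F(\theta^\circ)+Np^{M-K}<F(\theta^\circ)+p^{-M}.
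\]
So $v$ is an optimal fit. It remains to find an integer vector minimising $G$.

\subsection{Near-optimal fits have similar losses}\label{sec:iso}

This subsection uses no $p$-adic structure.

\begin{lemma}\label{lem:iso}
Let $V$ be a finite set and $B=\ln\#V$. Let $g_1,\dots,g_N:V\to\mathbb R$ each take at most $J$ values. Let $G=\sum_i\xi_ig_i$, where the $\xi_i$ are independent, equal to $0$ with probability $\rho\in[1/N,1/2]$ and to $1$ otherwise. For $\delta>0$ define the pseudometric
\[
D_\delta(z,z')=\sum_{i=1}^N\min\Bigl(\frac{|g_i(z)-g_i(z')|}{\delta},1\Bigr).
\]
With probability at least $1-\eta$, all $z,z'$ with $G(z),G(z')\le\min G+\delta$ satisfy
\[
D_\delta(z,z')\le800\,J(B+3)^2\,\eta^{-1}\sqrt{N/\rho}.
\]
\end{lemma}

\begin{proof}
Order $V$, and put $I=2J(B+1)\sqrt{N/\rho}$. For a fixed penalty $\Phi:V\to\mathbb R$, the \emph{leader} is the first minimiser of $G+\Phi$. Call $i$ \emph{pivotal} if changing $\xi_i$ changes the leader.

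\medskip\noindent\emph{Step 1: for every fixed penalty, the expected number of pivotal indices is at most $I$.}

Fix all variables except $\xi_i$, and let $z_0$ and $z_1$ be the leaders for $\xi_i=0$ and $\xi_i=1$. If $\Psi$ is the penalised objective without the $i$th term, then
\[
\Psi(z_0)\le\Psi(z_1),\qquad\Psi(z_1)+g_i(z_1)\le\Psi(z_0)+g_i(z_0).
\]
Thus $g_i(z_1)\le g_i(z_0)$. If equality holds, both points minimise both objectives, and so $z_0=z_1$.

Let $\chi_i(z)\in\{0,\dots,J-1\}$ be the rank of $g_i(z)$ among the values of $g_i$, in increasing order. We have shown that $\chi_i(z_0)-\chi_i(z_1)$ is at least $1$ if $i$ is pivotal, and is $0$ otherwise. So, writing $\hat z$ for the leader,
\[
\E\bigl[(1-\rho-\xi_i)\chi_i(\hat z)\bigr]=\rho(1-\rho)\,\E\bigl[\chi_i(z_0)-\chi_i(z_1)\bigr]\ge\frac\rho2\Pr[i\text{ is pivotal}].
\]
Put $Y_z=\sum_i(1-\rho-\xi_i)\chi_i(z)$ and $\kappa=1/(J\sqrt{\rho N})\le1/J$. Since $e^x\le1+x+x^2$ on $[-1,1]$, each fixed $z$ satisfies $\E e^{\kappa Y_z}\le e^{\kappa^2J^2\rho N}=e$. By Jensen's inequality,
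\[
\E Y_{\hat z}\le\E\max_zY_z\le(B+1)/\kappa=\rho I/2.
\]
Summing the previous bound over $i$ proves Step 1.

\medskip\noindent\emph{Step 2: near ties across a fixed cut.}

For a non-empty proper subset $H$ of $V$, let $z_+$ and $z_-$ be the first minimisers of $G$ on $H$ and on $V\setminus H$. Put $\Gamma=G(z_+)-G(z_-)$. Let $X_H=D_\delta(z_+,z_-)$ if $-\delta\le\Gamma\le\delta$, and $X_H=0$ otherwise. Put $X_\emptyset=X_V=0$. We claim that
\begin{equation}\label{eq:cut}
\E X_H\le4I.
\end{equation}

Under the penalty $s\mathbf 1_H$, the leader is $z_+$ if $\Gamma+s<0$ and $z_-$ if $\Gamma+s>0$. Changing $\xi_i$ changes the difference in loss between these two points from $\Gamma$ to $\Gamma+\gamma_i$, where $\gamma_i=\pm(g_i(z_+)-g_i(z_-))$. If $-s$ lies strictly between $\Gamma$ and $\Gamma+\gamma_i$, the old leader is now strictly worse than the other point, so $i$ is pivotal.

When $-\delta\le\Gamma\le\delta$, these values of $s$ occupy a part of $[-2\delta,2\delta]$ of length at least $\min(|\gamma_i|,\delta)$. Here, as in the definition of $D_\delta$, the bars denote the real absolute value. Therefore
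\[
\delta X_H\le\int_{-2\delta}^{2\delta}\#\{i:i\text{ is pivotal for }s\mathbf 1_H\}\,ds.
\]
Taking expectations and using Step 1 gives \eqref{eq:cut}.

\medskip\noindent\emph{Step 3: a random cut.}

Let $\tau=100I/\eta$. Independently of $\xi$ and of one another, give each $v\in V$ an exponential variable $\zeta_v$ of mean $\tau$ and a fair coin. The \emph{centre} of $z$ is the almost surely unique $v$ maximising the score $\zeta_v-D_\delta(z,v)$. Let $H$ consist of the points whose centre shows heads.

Let $z^*$ be the first minimiser of $G$. Call $\xi$ \emph{bad} if some $z'$ has $G(z')\le G(z^*)+\delta$ and $D_\delta(z^*,z')>2\tau(B+3)$. Fix a bad $\xi$ and such a $z'$, and consider two events.
\begin{itemize}
\item The best score at $z^*$ exceeds all others by more than $2\tau$. For every real $y$ we have $\Pr[\zeta_v>y+2\tau]\ge e^{-2}\Pr[\zeta_v>y]$. Conditioning on the other variables and summing over $v$ shows that this event has probability at least $e^{-2}$. When it occurs, every point within $\tau$ of $z^*$ has the same centre as $z^*$.
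\item Every $\zeta_v$ is at most $\tau(B+3)$. This fails with probability at most $e^{-3}$. When it occurs, every $z$ is within $\tau(B+3)$ of its centre, because the best score at $z$ is at least $\zeta_z\ge0$. So $z^*$ and $z'$ have different centres.
\end{itemize}
With probability at least $(e^{-2}-e^{-3})/2>1/25$, both events occur and the two centres show different faces. Then one of $z_+,z_-$ is $z^*$. The other has loss at most $G(z')$ and lies more than $\tau$ from $z^*$. Hence $X_H>\tau$.

Averaging \eqref{eq:cut} over $H$ now gives $\tau\Pr[\xi\text{ is bad}]/25\le4I$. So $\xi$ is bad with probability at most $\eta$. If it is not bad, the triangle inequality bounds the required distances by $4\tau(B+3)$, which is at most the stated quantity.
\end{proof}

\subsection{A cell of small load can be searched quickly}\label{sec:cell}

We return to the functions $g_i$ and $G$ of Subsection~\ref{sec:finite}. A \emph{cell} is a set $E=z_0+A\Z_p^d$, where $z_0$ is an integer vector and $A$ is a non-singular integer matrix. Define
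\[
\osc_Eg_i=\max_Eg_i-\min_Eg_i,\qquad
\load_\delta(E)=\sum_{i\text{ present}}\min\Bigl(\frac{\osc_Eg_i}{\delta},1\Bigr).
\]
Passing to a smaller cell cannot increase the load.

\begin{lemma}\label{lem:cell}
Suppose that $z_0$, $A$ and the rational number $\delta>0$ have $\Ot(1)$ bits. In time $\Ot(N+\load_\delta(E)^d)$ one can find an integer vector $z\in E$ with $G(z)\le\min_EG+\delta$.
\end{lemma}

\begin{proof}
Substitute $z=z_0+At$, so that $\lambda_i=b_i-\beta_i\cdot t$ has integer coefficients. Let $w_i=\max_j|\beta_{ij}|$. If $|b_i|>w_i$ or $w_i\le p^{-K}$, then $g_i$ is constant and can be ignored. Otherwise $\lambda_i$ maps $\Z_p^d$ onto the ball of radius $w_i$ about $0$, so $\osc_Eg_i=w_i-p^{-K}\ge w_i/2$.

Call a remaining term \emph{heavy} if $w_i>\delta$, and \emph{light} otherwise. If there are $h$ heavy terms, then
\[
h+\sum_{\text{light}}w_i/\delta\le2\load_\delta(E).
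\]
Let $q\ge1$ be the least power of $p$ that is at least $\sum_{\text{light}}w_i/\delta$. Then $h+q=O(1+\load_\delta(E))$. Replace each light $g_i$ by $\max(g_i,w_i/q)$, which depends only on $t$ modulo $q$. The resulting objective $\widehat G$ satisfies $G\le\widehat G\le G+\delta$. We minimise it exactly.

\medskip\noindent\emph{Tabulating the light terms.}
A modified light term has the form $w_i\max(|\tilde\lambda_i|,p^{-k_i})$. Here $1\le p^{k_i}\le q$, and $\tilde\lambda_i$ is an integer affine form in which some variable has a unit coefficient. By \eqref{eq:digits}, it suffices to solve the following problem for each modulus $Q=p^l\le q$: given weighted congruences modulo $Q$, find the total weight satisfied by each $t$.

Group the congruences by the first variable $t_j$ with a unit coefficient, and divide by that coefficient. Within a group they read $b\equiv t_j+a\cdot s$, where $s$ lists the other $d-1$ variables. Let $f(a,b)$ be the total weight of the congruences with coefficients $(a,b)$. We need all values of
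\[
\mathcal Rf(s,c)=\sum_{a\in(\Z/Q)^{d-1}}f(a,c+a\cdot s).
\]
For $\epsilon\in\{0,\dots,p-1\}^{d-1}$ and $0\le\nu<p$, define a table modulo $Q/p$ by $f_{\epsilon,\nu}(a',b')=f(\epsilon+pa',\nu+pb')$. Write $c+\epsilon\cdot s\equiv\nu_\epsilon+pc_\epsilon\pmod Q$ with $0\le\nu_\epsilon<p$. Then
\[
\mathcal Rf(s,c)=\sum_\epsilon\mathcal Rf_{\epsilon,\nu_\epsilon}(s\bmod Q/p,\;c_\epsilon).
\]
A transform with $Q^d$ entries thus reduces to $p^d$ transforms with $(Q/p)^d$ entries, followed by $O(Q^d)$ additions. This costs $O(Q^d\log Q)$ operations in all. Hence the light sum can be tabulated exactly in time $\Ot(N+q^d)$.

\medskip\noindent\emph{Including the heavy terms.}
Apply Lemma~\ref{lem:dom} to the $n=h+dq$ forms consisting of the heavy $\lambda_i$ and the forms $t_j-c$, for $1\le j\le d$ and $0\le c<q$. Suppose that a vertex $t'$ dominates $t\in\Z_p^d$. Choosing $c\equiv t_j\pmod q$ for each $j$ shows that $t'\in\Z_p^d$ and $t'\equiv t\pmod q$. The light sum is therefore unchanged, and no heavy term increases. So $\widehat G$ attains its minimum at a vertex in $\Z_p^d$.

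Enumerate the $O(n^{d-1})$ lines cut out by $d-1$ independent forms. On each, list the at most $n$ vertices that lie in $\Z_p^d$. If there is one, say $t^\circ$, then the part of the line in $\Z_p^d$ is $\{t^\circ+su:s\in\Z_p\}$ for a primitive integer vector $u$.

For each heavy $i$ and each $1\le l\le K$, the solutions $s$ of $\lambda_i\equiv0\pmod{p^l}$ form either the empty set or one residue class modulo some $p^j$ with $0\le j\le l$. Add $p^{-l}$ to a dictionary entry for that class. By \eqref{eq:digits}, the heavy sum at any listed vertex is then obtained with $K+1$ look-ups. The light sum needs one more.

Each line costs $\Ot(n)$, so the best vertex $t$ is found in time $\Ot(n^d)$. Reduce it modulo $p^K$, which does not change $G$, and return $z_0+At$.
\end{proof}

\subsection{The search is exact and its loads stay small}\label{sec:search}

The algorithm maintains a cell $C=z_0+\Lambda$, where $\Lambda=A\Z_p^d$, and a tolerance $\delta$. The cell splits into $p^d$ \emph{classes} $z_0+A\epsilon+p\Lambda$, which we identify with the points $\epsilon$ of $\mathbb F_p^d$. Some of the classes are \emph{live}. Initially $C=\Z_p^d$, every class is live, and $\delta=N$. A round consists of the following steps.
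\begin{enumerate}
\item For each live class $E$, use Lemma~\ref{lem:cell} to obtain a point $z_E$, and compute $G(z_E)$.
\item If $\delta<p^{-K}$, stop and return the best $z_E$.
\item Discard each $E$ with $G(z_E)>\min_{E'}G(z_{E'})+\delta$. The other live classes are the \emph{survivors}.
\item If the survivors lie in an affine hyperplane of $\mathbb F_p^d$, \emph{shrink}: replace $C$ by the union of all classes in that hyperplane, and make live those classes of the new cell that lie in a survivor. Otherwise \emph{halve} $\delta$, keeping the survivors live.
\end{enumerate}
A shrink replaces $\Lambda$ by a sublattice $\Lambda'$ of index $p$. Since $p\Lambda'\subseteq p\Lambda$, each survivor is a union of new classes. So step 4 does not change the union of the live classes.

\begin{proof}[Correctness]
A discarded class $E$ has $\min_EG\ge G(z_E)-\delta>\min G$. Every minimiser of $G$ therefore stays in a live class. The returned point has loss at most $\min G+\delta<\min G+p^{-K}$. As $G$ takes values in $p^{-K}\Z$, that point is a minimiser. Subsection~\ref{sec:finite} converts it into an optimal fit in time $\Ot(N)$.
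\end{proof}

\begin{proof}[Worst-case time]
The set of minimisers is non-empty and invariant under translation by $p^K\Z_p^d$. Hence $\Lambda\supseteq p^K\Z_p^d$ throughout, and there are at most $dK$ shrinks. There are $O(K+\log N)$ halvings, so there are $\Ot(1)$ rounds in all.

A shrink multiplies $A$ by an integer matrix with entries in $[-p,p]$, and adds some $A\epsilon$ to $z_0$. All cells therefore have descriptions of $\Ot(1)$ bits. Every load is at most $N$, so Lemma~\ref{lem:cell} proves part (a) of Theorem~\ref{thm:alg}.
\end{proof}

\begin{proof}[Time after random deletion]
The possible tolerances $\delta=N2^{-j}$ form a list of length $T=O(K+\log N)$ that does not depend on the deletions. For each of them, apply Lemma~\ref{lem:iso} with $V=(\Z/p^K)^d$, $J=K+1$, tolerance $2\delta$ and failure probability $\eta/T$. With probability at least $1-\eta$, we obtain for every $\delta$ in the list
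\begin{equation}\label{eq:diam}
G(z),G(z')\le\min G+2\delta\quad\Longrightarrow\quad D_{2\delta}(z,z')\le\Delta,
\end{equation}
where $\Delta=\Ot(\eta^{-1}\sqrt{N/\rho})$. Assume that this holds. It covers all pairs $z,z'$, so it applies to the points that the algorithm chooses adaptively.

Before the first halving, $\delta=N$ and every load is at most $1$. Now consider a round in which $\delta$ is halved. Some live class contains a minimiser, so every survivor $E$ has $G(z_E)\le\min G+2\delta$.

Fix a survivor $E$. The survivors lie in no affine hyperplane. There are therefore survivors $E_1,\dots,E_d$ for which the vectors $z_{E_j}-z_E$ form a basis of $\Lambda/p\Lambda$, and hence a $\Z_p$-basis of $\Lambda$.

Suppose that $g_i$ is not constant on $E$, and put $w=\max_{u\in\Lambda}|a_i\cdot u|$. Any two values of $\lambda_i$ on $E$ are within $w/p$ of each other. Since $g_i$ is not constant, it follows that $|\lambda_i|\le w/p$ throughout $E$ and that $w/p>p^{-K}$. Thus $g_i\le w/p$ on $E$.

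Some basis vector satisfies $|a_i\cdot(z_{E_j}-z_E)|=w$. For this $j$ we have $g_i(z_{E_j})=w$, and so
\[
g_i(z_{E_j})-g_i(z_E)\ge w-w/p\ge w/p\ge\osc_Eg_i.
\]
Summing over $i$ and using \eqref{eq:diam} gives
\[
\load_{\delta/2}(E)\le\sum_{j=1}^dD_{\delta/2}(z_E,z_{E_j})\le4\sum_{j=1}^dD_{2\delta}(z_E,z_{E_j})\le4d\Delta.
\]

Every class examined at tolerance $\delta/2$ lies inside one of these survivors, and so obeys the same bound. By Lemma~\ref{lem:cell}, each of the $\Ot(1)$ rounds takes time $\Ot(N+\Delta^d)$. Since $d\ge2$, the total is $\Ot\bigl(\eta^{-d}(N/\rho)^{d/2}\bigr)$, which proves part (b) of Theorem~\ref{thm:alg}.
\end{proof}

\end{document}
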